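\documentclass[12pt]{amsart}
\usepackage{times,amssymb}
\usepackage{enumerate}

\parskip=\smallskipamount

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}

\theoremstyle{definition}
\newtheorem{Remark}[Thm]{Remark}
\newtheorem{Example}[Thm]{Example}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\mf}[1]{\mathbb{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathrm{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title[Permuted Trotter products]{Permuted Trotter products for singular Schr\"odinger operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $V$ be a potential on $\mf{R}^3$ which is bounded below, and let $H$ be the form sum of $-\Delta$ and $V$. Multiply $n$ copies of $e^{i\Delta/n}$ and $n$ copies of $e^{-iV/n}$ in a uniformly random order. If $V(x) \leq C(1 + \dist(x,Y)^{-\alpha})$ for a finite set $Y$ and $0 < \alpha < 3$, then almost surely the partial products converge strongly to $e^{-itH}$, uniformly in $t \in [0,1]$. This is false for every $\alpha > 3$. For Trotter's alternating order, it is false already for every $\alpha > 2$. Thus there are potentials for which almost every ordering of the factors gives the Schr\"odinger dynamics, while the classical ordering does not. Almost sure convergence also holds for bounded perturbations of nonnegative, compactly supported potentials in $L^p$, $p > 35/24$, whose singularities may be dense in a ball. The proofs combine a martingale estimate valid in any Hilbert space with bounds on the frequencies which resonate with the time step.
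\end{abstract}

\maketitle

\section{Introduction}

Let $A = -\Delta$ on $L^2(\mf{R}^3)$. Let $V$ be a real potential, bounded below and locally integrable outside a finite set. Denote by $H$ the form sum of $A$ and $V$, that is, the self-adjoint operator of the form $\int (\abs{\nabla u}^2 + V \abs{u}^2)$ on its maximal domain. If $A + V$ is essentially self-adjoint, then Trotter's formula
\begin{equation}
\label{Eq:Trotter}
\left( e^{-itA/n} e^{-itV/n} \right)^n \rightarrow e^{-itH}
\end{equation}
holds in the strong topology. For bounded generators, it was shown in \cite{AP,AN} that the alternating order in such formulas is not special, and most rearrangements of the factors have the same limit. We will see that for singular potentials the order does matter, and that the typical order can succeed where the alternating one fails.

Let $A_j = A$ for odd $j$ and $A_j = V$ for even $j$. For a permutation $\sigma \in S(2n)$, denote
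\[
P_n^\sigma(t) = \prod_{j=1}^{[2nt]} e^{-i A_{\sigma(j)}/n}, \qquad 0 \leq t \leq 1,
\]
with the factors written from left to right. The identity permutation gives Trotter's product. Now draw $\sigma$ uniformly at random for each $n$, with arbitrary dependence between different $n$. We say that \emph{permuted products converge almost surely} if
\begin{equation}
\label{Eq:AS}
\mf{P}\left( \sup_{0 \leq t \leq 1} \norm{P_n^\sigma(t) \phi - e^{-itH} \phi} \rightarrow 0 \text{ for all } \phi \in L^2(\mf{R}^3) \right) = 1.
\end{equation}
Other time intervals reduce to $[0,1]$ by scaling.

The main result concerns point singularities.

\begin{Thm}
\label{Thm:Main}
Let $Y \subset \mf{R}^3$ be a finite nonempty set, and $0 < \alpha < 3$. Suppose that for some constant $C$,
\[
-C \leq V(x) \leq C \left( 1 + \dist(x,Y)^{-\alpha} \right).
\]
Then permuted products converge almost surely.
\end{Thm}

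No regularity of $V$ is assumed. With more integrability, the singular set can be any compact set.

\begin{Thm}
\label{Thm:Lp}
Let $V = V_1 + V_2$, where $V_2$ is real and bounded, and $V_1 \geq 0$ is compactly supported and belongs to $L^p(\mf{R}^3)$ for some $p > 35/24$. Then permuted products converge almost surely.
\end{Thm}

The exponent $3$ in Theorem~\ref{Thm:Main} cannot be increased, and neither theorem holds for the alternating order.

\begin{Thm}
\label{Thm:Sharp}
Consider either of the following two cases.
\begin{enumerate}[\rm (a)]
\item $\sigma$ is uniformly random, and $\alpha_0 = 3$.
\item $\sigma$ is the identity permutation, and $\alpha_0 = 2$.
\end{enumerate}
Then there are a compactly supported potential with $0 \leq V(x) \leq C_\alpha \abs{x}^{-\alpha}$ for every $\alpha > \alpha_0$, a vector $\psi$, and a sequence $n_k \rightarrow \infty$, such that almost surely
\[
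\sup_{0 \leq t \leq 1} \norm{P_{n_k}^\sigma(t) \psi - e^{it} \psi} \rightarrow 0,
\]
although $e^{-itH} \psi \neq e^{it} \psi$ for every $t \neq 0$.
\end{Thm}

In these examples, the products follow a bound state of energy $-1$, even though $H \geq 0$. The potential in part (b) satisfies the hypothesis of Theorem~\ref{Thm:Main}. It lies in $L^p$ for all $p < 3/2$, so it satisfies the hypothesis of Theorem~\ref{Thm:Lp} as well. For this potential, \eqref{Eq:Trotter} fails at $t=1$, and shuffling the same factors restores convergence.

Here are two explicit potentials to which the positive results apply.

\begin{Example}
Let $V(x) = c \abs{x}^{-2}$ with $0 < c < 3/4$. On $C_c^\infty(\mf{R}^3 \setminus \set{0})$, the operator $A + V$ is not essentially self-adjoint \cite[Theorem X.11]{RS}. By Theorem~\ref{Thm:Main}, permuted products select the form sum among its self-adjoint extensions.
\end{Example}

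\begin{Example}
Let $V(x) = \sum_k 2^{-k} \abs{x - y_k}^{-2}$, where $(y_k)$ is a dense sequence in the unit ball. A function in the domains of both $A$ and $V$ is continuous and vanishes at each $y_k$, hence on the whole ball. So $A + V$ is not even densely defined. Permuted products still converge almost surely, by Theorem~\ref{Thm:Lp}.
\end{Example}

The difficulty in all three theorems is that $e^{-i\lambda/n}$ only determines $\lambda$ modulo $2\pi n$. A high barrier can therefore act as a well, and a fast wave can resonate with a slow one. Proposition~\ref{Prop:Martingale} explains how the random order helps. It allows the kinetic and the potential factors to act on two \emph{different} approximations of a vector, as long as their distance is somewhat smaller than $n^{-1/2}$. In effect, we may change the potential on sets where the wave function has mass somewhat smaller than $1/n$. We use this freedom to cut $V$ off far below the level $2 \pi n$. The resonant waves are then controlled in Lemma~\ref{Lemma:Resonance}, by a trace estimate for Theorem~\ref{Thm:Main} and by exponential sums for Theorem~\ref{Thm:Lp}.

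\begin{Remark}[Literature review]
Anshelevich and Pritchett \cite{AP} and Anshelevich and Nguyen \cite{AN} prove norm convergence of permuted products for matrices, and for certain arrays in Banach algebras. Other random product formulas appear in \cite{Kurtz72} and, for bounded Hamiltonians, in \cite{BFGY,CHKT}.

Formula \eqref{Eq:Trotter} is due to Trotter \cite{Trotter}, and Nelson \cite{Nelson} used it to define the Feynman integral. It holds for $0 \leq V \in L^2_{\mathrm{loc}}$ by Kato's self-adjointness theorem \cite{Kato72}; see also \cite{Faris} for a perturbative approach. For the semigroup $e^{-tH}$, Kato \cite{Kato78} proved the product formula for all form sums of nonnegative operators. The question for unitary groups is Problem 11.3.9 in \cite{JL}. The general positive results on it change either the factors or the mode of convergence. Ichinose \cite{Ichinose} inserts spectral cutoffs, and Lapidus replaces exponentials by resolvents, see \cite{JL}. Exner, Neidhardt and Zagrebnov \cite{EN,ENZ} prove \eqref{Eq:Trotter} in the mean square with respect to $t$, which averages over the length of the step.

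The closest result to ours is by Cachia \cite{Cachia}. He proves convergence, again in the mean square with respect to $t$, for the powers of the arithmetic mean of the two factors. These powers are the expectations of products with independently chosen factors. In Theorems~\ref{Thm:Main} and \ref{Thm:Lp}, the factors are unchanged, the step is exactly $1/n$, and the products themselves converge. Theorem~\ref{Thm:Sharp}(b) shows in particular that \eqref{Eq:Trotter} can fail for form sums. Its purpose here is to separate the two orders.

Several of our tools are borrowed. Approximating vectors which depend on $n$ are standard in semigroup theory \cite{Kurtz69}, and the resolvent correction in Proposition~\ref{Prop:Martingale} follows an idea of Kipnis and Varadhan \cite{KV}. Lemma~\ref{Lemma:Resonance}(a) is a version of the trace estimate of Agmon and H\"ormander \cite{AH}, and Lemma~\ref{Lemma:Corrector} is a Birman--Schwinger argument. The counterexamples are modeled on the approximation of point interactions by shrinking wells \cite{Friedman,AGHH}.
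\end{Remark}

\begin{Remark}
We do not settle the endpoint $\alpha = 3$ in Theorem~\ref{Thm:Main}. We also do not know the best exponent in Theorem~\ref{Thm:Lp}. The value $35/24$ comes from van der Corput's bounds for the sums $\sum_j e^{iX/j}$ of the Dirichlet divisor problem, and its significance is only that it is less than $3/2$.
\end{Remark}

Section~\ref{Sec:Hilbert} contains the estimate for arbitrary unitaries and the resulting convergence criterion. Theorems~\ref{Thm:Main} and \ref{Thm:Lp} are proved in Section~\ref{Sec:Schrodinger}, and Theorem~\ref{Thm:Sharp} in Section~\ref{Sec:Counter}.

\section{Hilbert space results}
\label{Sec:Hilbert}

\begin{Remark}[Setup]
Throughout, $n$ is large, $\tau = 1/n$, and $\ell = \log n$. Positive constants $c, C$ do not depend on $n$, and we usually suppress the dependence of other objects on $n$. Let
\[
a(\lambda) = \frac{1 - e^{-i\tau\lambda}}{i\tau}.
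\]
For a self-adjoint operator $B$, write $B_\tau = a(B)$, so that $e^{-i\tau B} - 1 = -i\tau B_\tau$. We interpret $\lambda / a(\lambda)$ as $1$ at $\lambda = 0$. Then
\begin{equation}
\label{Eq:a}
\abs{\frac{\lambda}{a(\lambda)} - 1} \leq C \tau \abs{\lambda} \qquad \text{for } \tau \abs{\lambda} \leq 1.
\end{equation}
\end{Remark}

\begin{Prop}
\label{Prop:Martingale}
Let $T_1, \ldots, T_N$, $N \geq 2$, be unitaries on a Hilbert space, and let $u, u_1, \ldots, u_N$ be vectors. Denote
\[
g = \sum_{j=1}^N (T_j - 1) u_j, \qquad
\eps^2 = \sum_{j=1}^N \left( \norm{u_j - u}^2 + \norm{(T_j - 1) u_j}^2 \right).
\]
For $\sigma$ uniform in $S(N)$, let $P(t) = T_{\sigma(1)} \cdots T_{\sigma([tN])}$. Then for every $q \geq 2$,
\[
\left( \E \sup_{0 \leq t \leq 1} \norm{P(t) u - u - \int_0^t P(s) g \,ds}^q \right)^{1/q}
\leq C_q \, \eps \log N + \frac{\norm{g}}{N},
\]
where $C_q$ depends only on $q$.
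\end{Prop}

\begin{proof}
We first replace the vectors $u_j$ by a single vector. Let
\[
G = \sum_j (T_j - 1), \qquad \mc{E}(z) = \sum_j \norm{(T_j - 1) z}^2.
\]
By unitarity, $\mc{E}(z) = \sum_j \norm{(T_j^* - 1) z}^2 = -2 \re \ip{Gz}{z}$. In particular $1 - G$ is invertible. Put $z = (1 - G)^{-1} (g - Gu)$. Then
\[
\norm{z}^2 + \tfrac{1}{2} \mc{E}(z) = \re \sum_j \ip{u_j - u}{(T_j^* - 1) z} \leq \eps \, \mc{E}(z)^{1/2}.
\]
Hence $\norm{z} \leq \eps$ and $\mc{E}(z)^{1/2} \leq 2\eps$. Since $\mc{E}(u)^{1/2} \leq 3 \eps$, the vector $v = u - z$ satisfies
\[
Gv = g - z, \qquad \mc{E}(v)^{1/2} \leq 5 \eps.
\]

Let $X_j = (T_j - 1) v - Gv/N$, so that $\sum_j X_j = 0$ and $\sum_j \norm{X_j}^2 \leq 25 \eps^2$. With $P_k = P(k/N)$, telescoping gives
\begin{equation}
\label{Eq:Telescope}
P_k v - v - \int_0^{k/N} P(s) Gv \,ds = \sum_{j=1}^k P_{j-1} X_{\sigma(j)}.
\end{equation}
For $0 \leq k < N$, the conditional expectation of $X_{\sigma(k+1)}$ given $\sigma(1), \ldots, \sigma(k)$ is
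\[
m_k = \frac{1}{N-k} \sum_{j > k} X_{\sigma(j)}.
\]
Thus $d_j = X_{\sigma(j)} - m_{j-1}$ are martingale differences, and so are $P_{j-1} d_j$. The discrete Hardy inequality gives $\sum_k \norm{m_k}^2 \leq 4 \sum_j \norm{X_j}^2$. Therefore $\sum_j \norm{d_j}^2 \leq C \eps^2$ for every $\sigma$. Also $m_0 = 0$ and $(N-k)(m_k - m_{k-1}) = -d_k$, so
\[
m_k = - \sum_{j=1}^k \frac{d_j}{N-j}.
\]
For a Hilbert space valued martingale, the $L^q$ norm of the maximal function is at most $C_q$ times that of the square function \cite{Burkholder}. Consequently
\[
\Bigl( \E \max_k \Bigl\| \sum_{j \leq k} P_{j-1} d_j \Bigr\|^q \Bigr)^{1/q} \leq C_q \eps, \qquad
\left( \E \norm{m_k}^q \right)^{1/q} \leq \frac{C_q \eps}{N-k}.
\]
Summing over $k$, we see that the maximal norm of \eqref{Eq:Telescope} has $L^q$ norm at most $C_q \eps \log N$. Replacing $v, Gv$ by $u, g$ costs at most $3\eps$, and passing from the times $k/N$ to all $t$ costs at most $\norm{g}/N$.
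\end{proof}

For the products $P_n^\sigma$, we take $u_j = u$ for the kinetic factors and $u_j = u'$ for the potential factors. In this case
\begin{equation}
\label{Eq:Two}
\begin{split}
g &= -i (A_\tau u + V_\tau u'), \\
\eps^2 &= \tau^{-1} \norm{u - u'}^2 + \tau \norm{A_\tau u}^2 + \tau \norm{V_\tau u'}^2.
\end{split}
\end{equation}

\begin{Lemma}
\label{Lemma:Criterion}
Suppose that for each $\phi$ in a core of $H$ there are $\delta > 0$ and vectors $u, u'$, depending on $n$, such that
\[
u \rightarrow \phi, \qquad A_\tau u + V_\tau u' \rightarrow H \phi, \qquad \eps = O(\tau^\delta),
\]
with $\eps$ as in \eqref{Eq:Two}. Then permuted products converge almost surely.
\end{Lemma}

\begin{proof}
For $\phi$ in the domain of $H$, let
\[
\mc{R}_n(t) \phi = P_n^\sigma(t) \phi - \phi + i \int_0^t P_n^\sigma(s) H \phi \,ds.
\]
For $\phi$ in the core, apply Proposition~\ref{Prop:Martingale} with $q \delta > 1$. By Markov's inequality and the Borel--Cantelli lemma, $\sup_t \norm{\mc{R}_n(t) \phi} \rightarrow 0$ almost surely. The domain of $H$ is separable in the graph norm, and $\norm{\mc{R}_n(t) \phi} \leq 2 \norm{\phi} + \norm{H\phi}$. So on one event of probability $1$, this convergence is uniform on every subset of the domain which is compact in the graph norm.

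Let $\phi$ be in the domain of $H^2$, and $\phi_s = e^{-i(t-s)H} \phi$. The function
\[
s \mapsto \phi_s - i \int_0^s P_n^\sigma(r) H \phi_s \,dr
\]
is Lipschitz, and its derivative is $-i \mc{R}_n(s) H \phi_s$ except at finitely many points. Integrating from $0$ to $t$ gives
\[
P_n^\sigma(t) \phi - e^{-itH} \phi = \mc{R}_n(t) \phi - i \int_0^t \mc{R}_n(s) e^{-i(t-s)H} H \phi \,ds.
\]
The set $\set{e^{-isH} H \phi : 0 \leq s \leq 1}$ is compact in the graph norm, so the right-hand side tends to $0$ uniformly in $t$. Such $\phi$ are dense and the operators on the left are unitary, which proves \eqref{Eq:AS}.
\end{proof}

\section{Schr\"odinger operator results}
\label{Sec:Schrodinger}

We begin with the kinetic factor. Define
\[
R = (A+1)^{-1}, \qquad D = (A_\tau - i)^{-1} (A - A_\tau) R, \qquad \norm{f}_D = \bigl\| \abs{D}^{1/2} f \bigr\|.
\]
The operator $D$ corrects the resolvent for the replacement of $A$ by $A_\tau$, in the sense that
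\begin{equation}
\label{Eq:D}
A_\tau (R + D) = 1 - R + iD.
\end{equation}
We have $D = \omega(A)$, where
\[
\omega(\lambda) = \frac{\lambda - a(\lambda)}{(\lambda + 1)(a(\lambda) - i)}, \qquad \lambda \geq 0.
\]
Let $\theta(\lambda) = \dist(\tau \lambda, 2\pi \mf{Z})$. From
\[
\abs{a(\lambda) - i}^2 = 1 + (1 + \tau) \abs{a(\lambda)}^2, \qquad \abs{\lambda - a(\lambda)} \leq \min(2\lambda, \tau \lambda^2)
\]
and $\abs{a(\lambda)} \geq c \, \theta(\lambda)/\tau$, we obtain
\begin{equation}
\label{Eq:Symbol}
\abs{\omega(\lambda)} \leq \min \left( 2, \ \tau \lambda, \ \frac{C \tau}{\tau + \theta(\lambda)} \right), \qquad
\abs{\omega(\lambda)} \leq C \tau \ \text{ if } \tau \lambda \leq \pi.
\end{equation}
So $D$ is large only near the resonant energies $2 \pi n, 4 \pi n, \ldots$.

\begin{Lemma}
\label{Lemma:Resonance}
Let $f \in L^2(\mf{R}^3)$.
\begin{enumerate}[\rm (a)]
\item If $f$ is supported in a ball of radius $r \geq \sqrt{\tau}$, then with an absolute constant $C$,
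\[
\norm{f}_D^2 \leq C r \sqrt{\tau} \, \ell \norm{f}^2.
\]
\item If $f$ is supported in a fixed ball $B$, then with $C$ depending only on $B$,
\[
\norm{f}_D^2 \leq C \ell^2 \left( \tau \norm{f}^2 + \min \left( \tau^{1/3} \norm{f}_{3/2}^2, \ \tau^{3/13} \norm{f}_{26/19}^2 \right) \right).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) We may assume that the ball is centered at $0$ and that $f$ is smooth. Using the unitary Fourier transform, let $\Phi(\kappa) = \kappa \hat{f}(\kappa \, \cdot) \in L^2(S^2)$ for $\kappa > 0$. Then $\norm{f}_D^2 = \int_0^\infty \abs{\omega(\kappa^2)} \norm{\Phi(\kappa)}^2 d\kappa$. Since $|\partial_\kappa (\kappa \hat{f})|^2 = \kappa^2 |\partial_\kappa \hat{f}|^2 + \partial_\kappa (\kappa |\hat{f}|^2)$,
\[
\int_0^\infty \norm{\Phi}^2 = \norm{f}^2, \qquad \int_0^\infty \norm{\Phi'}^2 \leq r^2 \norm{f}^2.
\]
The range $\kappa^2 \leq \pi/\tau$ contributes at most $C \tau \norm{f}^2$, and $\tau \leq r \sqrt{\tau}$. Divide the remaining range into intervals $I$ of length $1/r$. We have
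\[
\sum_I \sup_I \norm{\Phi}^2 \leq \sum_I \left( 2r \int_I \norm{\Phi}^2 + \frac{1}{r} \int_I \norm{\Phi'}^2 \right) \leq 3 r \norm{f}^2.
\]
If $I$ begins at $\kappa_0$, then $\kappa_0 \geq \tau^{-1/2} \geq 1/r$. So on $I$, the variable $\lambda = \kappa^2$ covers an interval of length at most $3\kappa_0/r$, which meets at most $2 + \tau \kappa_0 / r$ periods of $\theta$. By \eqref{Eq:Symbol}, the integral of $\abs{\omega}$ over one period is at most $C\ell$. Hence
\[
\int_I \abs{\omega(\kappa^2)} d\kappa \leq C \ell \left( \frac{1}{\kappa_0} + \frac{\tau}{r} \right) \leq C \ell \sqrt{\tau},
\]
and (a) follows.

(b) Let $\beta(s) = (1 - \abs{s})_+$ and $b(x) = \int \beta(s) e^{-isx} ds = 4 \sin^2(x/2)/x^2$. By Poisson summation,
\[
F_L(x) := \sum_{j \in \mf{Z}} \beta(j/L) e^{-ijx} - \int \beta(s/L) e^{-isx} ds = L \sum_{m \neq 0} b(L(x - 2\pi m)) \geq 0.
\]
If $\tau \lambda > \pi$, choose a power of two $L \in [1,n]$ comparable to $(\tau + \theta(\lambda))^{-1}$ and with $L \theta(\lambda) \leq \pi$. Then $F_L(\tau\lambda) \geq cL$. Together with \eqref{Eq:Symbol}, this gives
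\[
\abs{D} \leq C \tau + C \sum_{L} \tau F_L(\tau A),
\]
where the sum is over the $O(\ell)$ powers of two in $[1,n]$. For an interval $I$, let
\[
Z_I = \tau \sum_{j \in I \cap \mf{Z}} e^{-ij\tau A} - \tau \int_I e^{-is\tau A} \,ds.
\]
Then $\tau F_L(\tau A)$ is the average of $Z_{[-y,y]}$ over $0 < y < L$. The part of $[-y,y]$ inside $(-1,1)$ contributes an operator of norm at most $3\tau$, and $Z_{-I} = Z_I^*$. Divide the rest into $O(\ell)$ dyadic intervals. It remains to show that for $I \subseteq [J, 2J]$ with $1 \leq J \leq n$,
\begin{equation}
\label{Eq:Z}
\abs{\ip{Z_I f}{f}} \leq C \min \left( \tau^{1/3} \norm{f}_{3/2}^2, \ \tau^{3/13} \norm{f}_{26/19}^2 \right).
\end{equation}

The kernel of $e^{-itA}$ is $(4\pi i t)^{-3/2} e^{i \abs{x-y}^2/4t}$. By partial summation, the kernel of $Z_I$ at $x, y \in B$ is at most $C \tau^{-1/2} J^{-3/2} \Sigma$ in absolute value, where
\[
\Sigma = \sup_{I'} \biggl| \sum_{j \in I' \cap \mf{Z}} e^{iX/j} - \int_{I'} e^{iX/s} \,ds \biggr|, \qquad X = \frac{\abs{x-y}^2}{4\tau} \leq \frac{C}{\tau},
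\]
and $I'$ runs over the subintervals of $[J,2J]$. We use the following estimates of van der Corput \cite[Lemmas 4.2, 4.8 and Theorems 5.9, 5.11]{Titchmarsh}. If $X \leq J^2$, then $\Sigma \leq C$. If $X > J^2$, the integral is $O(1)$, and the second and third derivative tests bound the sum by
\[
C \left( X^{1/2} J^{-1/2} + X^{-1/2} J^{3/2} \right) \quad \text{and} \quad C \left( X^{1/6} J^{1/3} + X^{-1/6} J^{7/6} \right).
\]
The first bound is $O((X/J)^{1/2})$. The smaller of the two is $O(X^{1/6} J^{1/3})$, as one sees by using the first for $X \leq J^{5/2}$ and the second otherwise. So in all cases
\[
\Sigma \leq C \min \left( (\tau J)^{-1/2}, \ \tau^{-1/6} J^{1/3} \right).
\]
Thus
\[
\norm{\one_B Z_I \one_B}_{1 \rightarrow \infty} \leq C \min \left( \tau^{-1} J^{-2}, \ \tau^{-2/3} J^{-7/6} \right), \qquad \norm{Z_I}_{2 \rightarrow 2} \leq 3 \tau J.
\]
Apply the Riesz--Thorin theorem, giving weight $1/3$ to the first $L^1 \rightarrow L^\infty$ bound, or weight $6/13$ to the second. In both cases the powers of $J$ cancel, and we get \eqref{Eq:Z}.
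\end{proof}

\begin{Remark}[Setup]
\label{Remark:Setup}
In both theorems we may assume that $V$ is nonnegative and compactly supported. Indeed, for a large constant $K$, the potential $V' = V \one_{\set{V > K}}$ has these properties and satisfies the same hypothesis, while $V'' = V - V'$ is bounded. The form sums for $V$ and $V'$ have the same cores. Since $V' V'' = 0$, we have $V_\tau = V'_\tau + V''_\tau$, and $V''_\tau \rightarrow V''$ uniformly. So vectors which satisfy the conditions of Lemma~\ref{Lemma:Criterion} for $V'$ also satisfy them for $V$.

Let $M = n^\gamma$, with $0 < \gamma < 1$ to be chosen. Denote
\[
\Omega = \set{V > n}, \qquad U = \min(V, M), \qquad W = U \one_{\Omega^c},
\]
and
\[
R_W = (A + W + 1)^{-1}, \qquad Q = R_W W.
\]
By the Feynman--Kac formula, $R_W$ has a nonnegative symmetric kernel, which maps the function $1 + W$ to the function $1$. In particular $Q1 \leq 1$, and so $\abs{Qf}^2 \leq R_W (W \abs{f}^2)$ pointwise.

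We will use weights of two kinds: $w = \mu = 1$, or $w = R\mu$ for a nonzero function $0 \leq \mu \in L^2$. In both cases $w$ is positive and continuous, and $R_W(\mu + wW) = w$. By the symmetry of the kernel,
\begin{equation}
\label{Eq:Weight}
\int (\mu + wW) \abs{Qf}^2 \leq \int wW \abs{f}^2.
\end{equation}

Finally, fix $\xi \in C_c^\infty(\mf{R}^3)$, and let
\[
\phi = (H+1)^{-1} \xi, \qquad v = R_W \xi.
\]
Such vectors $\phi$ form a core of $H$. We have $\abs{v} \leq \norm{\xi}_\infty$, and $\norm{\xi}_D^2 \leq C\tau$ by \eqref{Eq:Symbol}. Moreover $v \rightarrow \phi$. Indeed,
\[
(H+1)^{-1} \leq R_W \leq (A + V \one_{\set{V \leq M}} + 1)^{-1},
\]
and the right-hand side converges strongly to the left-hand side by the monotone convergence theorem for forms \cite{Simon}.
\end{Remark}

\begin{Lemma}
\label{Lemma:Corrector}
Suppose that for a weight $w$ as above,
\[
\eta := \bigl\| (W/w)^{1/2} \abs{D}^{1/2} \bigr\| \, \bigl\| (wW)^{1/2} \abs{D}^{1/2} \bigr\| \leq \tfrac{1}{4}.
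\]
Then there is $f \in L^2$ with $\norm{f}_D \leq 2 \norm{\xi - Wv}_D$ such that the vectors
\[
h = Df, \qquad u = v + h - Qh
\]
satisfy
\begin{equation}
\label{Eq:Corrector}
A_\tau u + Wu = \xi - u + (1+i) h.
\end{equation}
Suppose in addition that for some $\delta > 0$,
\begin{equation}
\label{Eq:Needed}
\norm{f}_D^2 + \int W \abs{h}^2 \rightarrow 0, \qquad
\tau \norm{Wu}^2 + \frac{1}{\tau} \int_{\set{V > M}} \abs{u}^2 = O(\tau^\delta).
\end{equation}
Then the conditions of Lemma~\ref{Lemma:Criterion} hold for $\phi$.
\end{Lemma}

\begin{proof}
Let $\mc{K} = W(1-Q)D$. By \eqref{Eq:Weight},
\[
\norm{\mc{K} f}_D \leq 2 \bigl\| \abs{D}^{1/2} (W/w)^{1/2} \bigr\| \, \bigl\| (wW)^{1/2} D f \bigr\| \leq 2 \eta \norm{f}_D.
\]
For fixed $n$, $\norm{\mc{K} f}$ is also bounded by a multiple of $\norm{f}_D$. So the series $f = \sum_{k \geq 0} (-\mc{K})^k (\xi - Wv)$ converges in $L^2$ and satisfies the stated bound. Its sum solves $f = \xi - Wv - \mc{K}f = \xi - Wu$. Since $u - h = R_W(\xi - Wh)$, we have $(A+1)(u - h) = \xi - Wu = f$. Thus $u = (R + D) f$, and \eqref{Eq:Corrector} follows from \eqref{Eq:D}.

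Now assume \eqref{Eq:Needed}. We have $\norm{h}^2 \leq 2 \norm{f}_D^2 \rightarrow 0$, and $Qh \rightarrow 0$ by \eqref{Eq:Weight} for the weight $1$. Hence $u \rightarrow \phi$ and $A_\tau u + Wu \rightarrow \xi - \phi = H\phi$. Define
\[
u' =
\begin{cases}
u & \text{where } V = 0, \\
Wu / a(V) & \text{where } 0 < V \leq n, \\
0 & \text{on } \Omega.
\end{cases}
\]
Then $V_\tau u' = Wu$, and by \eqref{Eq:a},
\[
\abs{u' - u} \leq C \tau W \abs{u} + C \one_{\set{V > M}} \abs{u}.
\]
Also $\norm{A_\tau u} \leq \norm{Wu} + C$. So in \eqref{Eq:Two}, $\eps^2 = O(\tau^\delta + \tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Write $d(x) = \dist(x,Y)$. After the reduction in Remark~\ref{Remark:Setup}, and after increasing $\alpha$ if necessary, we may assume that
\[
0 \leq V \leq C_0 \, d^{-\alpha} \one_{\set{d \leq 1}}, \qquad C_0 \geq 1, \quad 2 \leq \alpha < 3.
\]
Choose
\[
M = \tau^{-3/4}, \qquad \delta = \frac{3 - \alpha}{4\alpha}, \qquad \rho = M^{-1/\alpha} = \tau^{1/4 + \delta}, \qquad r_0 = (C_0 \tau)^{1/\alpha}.
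\]
Then $\sqrt{\tau} \leq r_0 \leq \rho$, $\Omega \subseteq \set{d < r_0}$, and
\begin{equation}
\label{Eq:Scales}
M \rho \sqrt{\tau} = \tau^\delta, \qquad \rho / M = \tau^{1 + \delta}, \qquad r_0^3 \leq C \tau^{1 + \delta}.
\end{equation}

Take $\mu = r_0^{-3} \sum_{y \in Y} \one_{B(y, r_0)}$ and $w = R\mu$. Since $R$ is the convolution with $e^{-\abs{x}}/4\pi\abs{x}$, the weight $w(x)$ is comparable, uniformly in $n$, to
\[
\sum_{y \in Y} \frac{e^{-\abs{x-y}}}{\abs{x-y} + r_0}.
\]
With $r_k = 2^k r_0$, it follows that
\[
w \leq C \sum_{y \in Y} \sum_{k \geq 0} r_k^{-1} e^{-r_k/2} \one_{B(y, r_k)}.
\]
By Lemma~\ref{Lemma:Resonance}(a) and duality, $\| \one_{B(y,r_k)} \abs{D}^{1/2} \|^2 \leq C r_k \sqrt{\tau} \, \ell$. Therefore
\[
\zeta := \bigl\| w^{1/2} \abs{D}^{1/2} \bigr\|^2 \leq C \sqrt{\tau} \, \ell^2, \qquad M \rho \zeta \leq C \tau^\delta \ell^2 \rightarrow 0.
\]
Considering $d \leq \rho$ and $\rho < d \leq 1$ separately, and using $\alpha \geq 2$, we get
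\begin{equation}
\label{Eq:Ww}
W / w^2 \leq C \min(M, d^{-\alpha}) (d + r_0)^2 \leq C M \rho^2.
\end{equation}
Hence
\[
\bigl\| (W/w)^{1/2} \abs{D}^{1/2} \bigr\|^2 \leq C M \rho^2 \zeta, \qquad \bigl\| (wW)^{1/2} \abs{D}^{1/2} \bigr\|^2 \leq M \zeta.
\]
So $\eta \leq C M \rho \zeta \rightarrow 0$, and Lemma~\ref{Lemma:Corrector} provides $f$, $h$ and $u$.

It remains to check \eqref{Eq:Needed}. Since $R_W(wW) \leq w$,
\[
\int wW \abs{v}^2 \leq \norm{\xi}_\infty \int wW \, R_W \abs{\xi} \leq \norm{\xi}_\infty \int w \abs{\xi} \leq C.
\]
Thus $\norm{Wv}_D^2 \leq C M \rho^2 \zeta \leq C\rho$, and so $\norm{f}_D^2 \leq C \rho \rightarrow 0$. It follows that
\[
\int wW \abs{h}^2 \leq M \int w \abs{h}^2 \leq M \zeta \norm{f}_D^2 \leq C M \rho \zeta \rightarrow 0.
\]
Since $w \geq c$ on the support of $W$, the first condition in \eqref{Eq:Needed} holds.

Next, \eqref{Eq:Weight} gives $\int wW \abs{u}^2 \leq C$, while \eqref{Eq:Ww} and $W \leq M$ give $W/w \leq C M \rho$. Hence $\norm{Wu}^2 \leq C M \rho \leq C \tau^{-1/2}$. On $\set{V > M} \setminus \Omega$ we have $W = M$, so
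\[
\int_{\set{V > M} \setminus \Omega} \abs{u}^2 \leq M^{-2} \norm{Wu}^2 \leq C \rho / M.
\]
On $\Omega$ we have $\mu \geq r_0^{-3}$ and $w \geq c/r_0$. Using the boundedness of $v$ and \eqref{Eq:Weight} once more,
\[
\int_\Omega \abs{u}^2 \leq C r_0^3 + C r_0^3 \int \mu \abs{Qh}^2 + C r_0 \int w \abs{h}^2 \leq C r_0^3 + C \rho / M.
\]
By \eqref{Eq:Scales}, both integrals are $O(\tau^{1+\delta})$. This proves \eqref{Eq:Needed}, and Lemma~\ref{Lemma:Criterion} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Lp}]
We may assume that $0 \leq V \in L^p$ has compact support, and that $35/24 < p \leq 3/2$. Choose $M = \tau^{-12/17}$ and $w = 1$. Note that
\[
\int U^s \leq C M^{s-p} \qquad \text{for } s \geq p.
\]
By Lemma~\ref{Lemma:Resonance}(b) and H\"older's inequality,
\[
\eta \leq \bigl\| U^{1/2} \abs{D}^{1/2} \bigr\|^2 \leq C \ell^2 \left( \tau M + \tau^{3/13} \norm{U}_{13/6} \right) \leq C \ell^2 \left( \tau M + \tau^{3/13} M^{1 - 6p/13} \right).
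\]
Since $v$ is bounded, the other estimate in Lemma~\ref{Lemma:Resonance}(b) gives
\[
\norm{Wv}_D^2 \leq C \ell^2 \left( \tau M^{2-p} + \tau^{1/3} M^{2 - 4p/3} \right).
\]
At $p = 35/24$ we would have exactly
\[
\tau^{3/13} M^{1 - 6p/13} = 1, \qquad \tau^{1/3} M^{2 - 4p/3} = \tau M, \qquad M^{-p} = \tau^{35/34}.
\]
Our $p$ is larger. So $\| U^{1/2} \abs{D}^{1/2} \| \rightarrow 0$, Lemma~\ref{Lemma:Corrector} applies, and for some $\delta > 0$,
\[
\norm{f}_D^2 + \int U \abs{h}^2 \leq C \tau^{1+\delta} M \rightarrow 0, \qquad M^{-p} \leq \tau^{1+\delta}.
\]
By \eqref{Eq:Weight} and $V \in L^1$, we have $\int W \abs{u}^2 \leq C$. Hence $\tau \norm{Wu}^2 \leq C \tau M = C \tau^{5/17}$.

We now estimate the three terms of $u$ on $\set{V > M}$. The integral of $\abs{v}^2$ over this set is at most $C M^{-p}$, and that of $\abs{h}^2$ is at most $M^{-1} \int U \abs{h}^2$. By \eqref{Eq:Weight}, the latter bound also holds for the integral of $\abs{Qh}^2$ over $\set{V > M} \setminus \Omega$. Finally, $(A + W + 1) Qh = Wh$ implies
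\[
\norm{\nabla Qh}^2 \leq \ip{Wh}{Qh} \leq \int W \abs{h}^2.
\]
Since $\abs{\Omega}^{2/3} \leq C \tau^{2p/3} \leq C/M$, the Sobolev inequality gives
\[
\int_\Omega \abs{Qh}^2 \leq \abs{\Omega}^{2/3} \norm{Qh}_6^2 \leq \frac{C}{M} \int W \abs{h}^2.
\]
All these bounds are $O(\tau^{1+\delta})$. So \eqref{Eq:Needed} holds, and Lemma~\ref{Lemma:Criterion} applies.
\end{proof}

\section{Counterexamples}
\label{Sec:Counter}

For a bounded potential $V_0 \geq 0$ and $y \in \mf{R}^3$, let $\Gamma(V_0, y) \in L^2$ be the Green function, which solves $(A + V_0 + 1) \Gamma = \delta_y$. With $\Gamma_y(x) = e^{-\abs{x-y}}/4\pi\abs{x-y}$, it is given by
\[
\Gamma(V_0, y) = \Gamma_y - (A + V_0 + 1)^{-1} V_0 \Gamma_y.
\]
The last term is bounded in the Sobolev space $W^{2,2}$, and so in $L^\infty$, uniformly in $y$. The Green function is nonnegative, decreases as $V_0$ increases, and depends continuously on $y$ in $L^2$.

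\begin{Lemma}
\label{Lemma:Well}
Let $\sigma$ and $\alpha_0$ be as in either case of Theorem~\ref{Thm:Sharp}. Let $V_0 \geq 0$ be bounded and vanish near the origin, and let $\psi_0 = \Gamma(V_0, 0)$. For every large $n$ there are a ball $B = B(y,r)$ and a bounded function $U \geq 0$ supported in it, with the following properties as $n \rightarrow \infty$. We have $y \rightarrow 0$, $r/\abs{y} \rightarrow 0$, and $\sup_x \abs{x}^\alpha U(x) \rightarrow 0$ for every $\alpha > \alpha_0$. The products formed with the potential $V_0 + U$ satisfy
\[
\E \sup_{0 \leq t \leq 1} \norm{P_n^\sigma(t) \psi_0 - e^{it} \psi_0} \rightarrow 0.
\]
\end{Lemma}

\begin{proof}
Take $r = \tau^{1/\alpha_0} \ell$ and any $y$ with $\abs{y} = r \ell$. For large $n$, $V_0 = 0$ on $B$. We will have $0 \leq U \leq 2\pi n$, which gives all the claims but the last. Write $\Gamma = \Gamma(V_0, y)$, so that $\Gamma \rightarrow \psi_0$.

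(a) Let $\chi \geq 0$ be a smooth function supported in the open unit ball, with integral $1$. Let $\chi_r(x) = r^{-3} \chi(x/r)$ and $f = \chi_r * \Gamma$. Then $f \rightarrow \psi_0$, $f \geq c/r$ on $B$, and
\[
(A+1) f = \chi_r(\cdot - y) - \chi_r * (V_0 \Gamma).
\]
Put $b = \chi_r(\cdot - y)/f$ on $B$ and $b = 0$ elsewhere, so that $0 \leq b \leq C r^{-2} = o(n)$. Define
\[
U = 2\pi n \one_B - b, \qquad \widetilde{V} = V_0 - b.
\]
The potentials $V_0 + U$ and $\widetilde{V}$ give exactly the same factors. Moreover,
\[
(A + \widetilde{V} + 1) f = V_0 f - \chi_r * (V_0 \Gamma) \rightarrow 0,
\]
and
\[
\norm{Af} + \| \widetilde{V} f \| \leq C r^{-3/2}, \qquad \norm{A^4 f} \leq C r^{-8}.
\]
Let
\[
u = \frac{A}{a(A)} \one_{[0,n]}(A) f, \qquad u' = \frac{\widetilde{V}}{a(\widetilde{V})} f.
\]
By \eqref{Eq:a}, both vectors are within $C \tau r^{-3/2}$ of $f$. Also $\widetilde{V}_\tau u' = \widetilde{V} f$, and $\norm{A_\tau u - Af} \leq \tau^3 \norm{A^4 f} \rightarrow 0$. So in \eqref{Eq:Two}, we have $g \rightarrow i \psi_0$ and $\eps^2 \leq C \tau r^{-3} = C \ell^{-3}$. Proposition~\ref{Prop:Martingale} gives
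\[
\E \sup_{0 \leq t \leq 1} \norm{P_n^\sigma(t) \psi_0 - \psi_0 - i \int_0^t P_n^\sigma(s) \psi_0 \,ds} \rightarrow 0,
\]
and the claim follows from Gronwall's inequality.

(b) Let $f = e^{-i\tau(A+1)/2} e^{-\tau A} \Gamma$, so that again $f \rightarrow \psi_0$. Since $\Gamma$ is real, the complex conjugate of $f$ is $\bar{f} = e^{i\tau(A+1)/2} e^{-\tau A} \Gamma$. In particular,
\begin{equation}
\label{Eq:Conjugate}
e^{-i\tau A} \bar{f} = e^{i\tau} f.
\end{equation}
Choose a measurable $U : B \rightarrow [0, 2\pi n)$ such that $e^{-i\tau U} f = \bar{f}$ on $B$, and extend it by zero. To compare the two functions outside $B$, write
\[
\bar{f} - f = i \tau \, k * (\delta_y - V_0 \Gamma),
\]
where $k$ is the convolution kernel of $\int_{-1/2}^{1/2} e^{is\tau(A+1)} e^{-\tau A} \,ds$. These operators are contractions which tend strongly to the identity, and $\abs{k(x)} \leq \tau^{-3/2} e^{-\abs{x}^2/5\tau}$. Since $r^2/\tau = \ell^2$, the $L^2$ norm of $k(\cdot - y)$ outside $B$ tends to $0$. So in $L^2(B^c)$, both $\bar{f} - f$ and $e^{-i\tau V_0} f - f$ equal $-i\tau V_0 \psi_0 + o(\tau)$. It follows that $\| e^{-i\tau(V_0 + U)} f - \bar{f} \| = o(\tau)$. By \eqref{Eq:Conjugate}, the unitary $T = e^{-i\tau A} e^{-i\tau(V_0 + U)}$ satisfies $\norm{Tf - e^{i\tau} f} = o(\tau)$. Hence
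\[
\max_{j \leq n} \norm{T^j f - e^{ij\tau} f} \rightarrow 0.
\]
Each partial product is $T^j$ or $T^j e^{-i\tau A}$ with $j = [nt]$. Both $f$ and $e^{-i\tau A} \psi_0$ tend to $\psi_0$, so the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Sharp}]
Start with $V^{(0)} = 0$ and $s_0 = 1$. Suppose that $V^{(k-1)} \geq 0$ is bounded and vanishes on $B(0, s_{k-1})$, and let $\psi_k = \Gamma(V^{(k-1)}, 0)$. Apply Lemma~\ref{Lemma:Well} with $n = n_k$ larger than all earlier choices. For $n_k$ large enough, we obtain a ball $B_k = B(y_k, r_k) \subset B(0, s_{k-1})$ and a bounded function $U_k$ supported in it such that
\[
r_k / \abs{y_k} \leq 2^{-k-1}, \qquad 0 \leq U_k(x) \leq \abs{x}^{-\alpha_0 - 1/k},
\]
and such that for the potential $V^{(k)} = V^{(k-1)} + U_k$,
\begin{equation}
\label{Eq:Stage}
\E \sup_{0 \leq t \leq 1} \norm{P_{n_k}^\sigma(t) \psi_k - e^{it} \psi_k} < 2^{-k}.
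\end{equation}
Changing the potential inside $B(0,s)$ changes the action of one factor on a vector $f$ by at most $2 \norm{\one_{B(0,s)} f}$. Only finitely many products occur in \eqref{Eq:Stage}. By telescoping, we can therefore choose $0 < s_k < \abs{y_k}/2$ so that \eqref{Eq:Stage} holds for every real potential which equals $V^{(k)}$ outside $B(0, s_k)$. This completes the inductive step.

Let $V = \sum_k U_k$. The balls $B_k$ are disjoint and lie in the unit ball, so $0 \leq V \leq C_\alpha \abs{x}^{-\alpha}$ for each $\alpha > \alpha_0$. All the estimates \eqref{Eq:Stage} hold for $V$. The functions $\psi_k$ decrease, so they converge in $L^1$ and $L^2$ to some $\psi \geq 0$. Summing \eqref{Eq:Stage} over $k$, we conclude that $P_{n_k}^\sigma(t) \psi \rightarrow e^{it} \psi$ almost surely, uniformly in $t$.

It remains to show that $e^{-itH} \psi \neq e^{it} \psi$. Let $(X_s)$ be Brownian motion with generator $\Delta$, started at $0$. It hits $B_k$ with probability $r_k / \abs{y_k}$. So the event $\mc{A}$ that it avoids all the balls has probability at least $1/2$. By the Feynman--Kac formula, for every $k$,
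\[
\int_{\abs{x} > 2} \psi_k \geq \E \left[ \one_{\mc{A}} \int_0^\infty e^{-s} \one_{\set{\abs{X_s} > 2}} \,ds \right] > 0.
\]
The lower bound does not depend on $k$. Hence $\psi$ is not identically zero on one of the six half-spaces $\set{\pm x_j > 1}$, and $V = 0$ there. The kernel of $e^{-sH}$ dominates the Dirichlet heat kernel of that half-space. By the reflection formula for the latter,
\begin{equation}
\label{Eq:Decay}
\ip{e^{-sH} \psi}{\psi} \geq c s^{-5/2}, \qquad s \geq 1.
\end{equation}
Suppose that $e^{-itH} \psi = e^{it} \psi$ for some $t \neq 0$. Then the spectral measure of $\psi$ is carried by the discrete set $\set{\lambda \geq 0 : t(\lambda + 1) \in 2\pi\mf{Z}}$. It has no atom at $0$, because $Hu = 0$ forces $\nabla u = 0$. So $\ip{e^{-sH} \psi}{\psi}$ decays exponentially, contradicting \eqref{Eq:Decay}.
\end{proof}

\end{document}
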